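# Separable to Spiking Network Conversion in High Dimension: A Staircase Law for Spike-Count Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. convert Separable Physics-Informed Neural Networks (SPINNs) to Spiking Neural Networks (SNNs), and expect the approach to pay off most in high dimension. We study how accurate such a conversion can be when every converted factor is a signed spike count over $T$ time steps. The source network is a normalized sum of $r$ products of $d$ univariate factors. The converted network has $R\ge r$ products, read-out weights of total size at most $G$, and sub-networks of any size. Put $s=T(1+\ln G)$. For every fixed integer $k\ge1$, we prove that the worst-case $L^2$ error is at least of order $R^{-1/2}s^{-k/2}$ as long as $R/r\le c_k(d/s)^k$ and $r\le e^{d/16}$. We construct a conversion with error of this order once $R/r$ exceeds $(1+d/s)^{k-1}$ by a polylogarithmic factor. The construction needs $G$ to exceed a constant and $T/(1+\ln G)$ to be at least a fixed power of $dRT$. In this range the optimal error is therefore a staircase with polynomially large jumps. In particular, with bounded $G$ and unchanged rank, no calibration beats the worst-case order $(rT)^{-1/2}$ until $T$ is of order $d$.

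## 1 Introduction

Neural networks are now a common tool for solving differential equations, and the cost of evaluating them has raised interest in neuromorphic hardware. One way to use this hardware is to train an ordinary network and then replace its neurons by spiking ones. The price is a conversion error, which depends on the number $T$ of time steps.

Zhang et al. [1] carry out this program for physics-informed networks. They extend the calibration method of Li et al. [2] to smooth activations, using signed spikes and a threshold in the last layer. In regression experiments they observe an error proportional to $1/T$ for moderate $T$. They also convert SPINNs, and conclude from running times in two and three variables that the advantage of this pipeline grows with the dimension. How the accuracy depends on the dimension is left open.

A SPINN multiplies the outputs of $d$ sub-networks. A change of size $1/d$ in every factor can change the product by a constant, while a spike count resolves only steps of size $1/T$. Rounding each factor is therefore inadequate when $d$ is much larger than $T$. A converter can do more than round, however. It can change the spike code, add output channels, and let large weights of opposite signs cancel. We ask for the smallest error that all these choices together allow, given that each factor remains a spike count.

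We prove the following results, where $s=T(1+\ln G)$ and $G$ bounds the total read-out weight.

1. We give a lower bound of order $R^{-1/2}s^{-k/2}$ for converting a SPINN of rank $r\le e^{d/16}$ into $R$ channels, whenever $1\le R/r\le c_k(d/s)^k$. It holds for every width, depth and calibration of the sub-networks.
2. We give a matching construction on each step $k$, away from polylogarithmic windows at the ends of the step. It assumes that $G$ exceeds a constant and that $T/(1+\ln G)$ is at least a fixed power of $dRT$. It may enlarge the sub-networks.
3. We treat the variant in which spikes are multiplied at every time step. If $RT$ is polynomial in $d$, its worst-case error is at least of order $(RT)^{-1/2}$, even with unbounded decoding weights.

## 2 Related Work

**Separable PINNs (SPINNs):** Cho et al. [3] introduced the architecture. Each coordinate has its own sub-network, and the outputs are merged as a sum of products. The conversion to SNNs is due to Zhang et al. [1], whose theorem bounds the output error of a multilayer perceptron by its local errors. It gives no lower bound and does not treat the merging step.

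**SNN conversion and expressivity:** Analyses of conversion usually express the error through the residual membrane potential, and reduce it by adjusting weights, biases or initial potentials [2, 4]. Nguyen et al. [5] prove approximation bounds for discrete-time SNNs and count their constant regions. Their limitations come from the width of the first layer. Ours persist at unlimited width.

**Low-precision products:** Sums of rank-one terms with ternary or sign-valued factors are used to compress matrices and tensors [6, 7]. Kiran and Riedel [8] multiply two bit streams with an error of at most two output bits. The closest lower bound we know is due to Dick [9]: in dimension $d\asymp\varepsilon^{-\alpha}$, $0<\alpha<1$, star discrepancy $\varepsilon$ requires order $\varepsilon^{-2}$ points. In our terms, this concerns uniform approximation of $x_1\cdots x_d$ with $T=1$, equal weights and threshold factors. Like Dick, we test against functions indexed by $k$-element sets of coordinates. We allow arbitrary signed multilevel factors and real weights, and we bound the weaker $L^2$ error. We know of no earlier result giving the joint dependence on $T$, $G$ and $R$.

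**Sparse approximation:** Our construction uses two known ideas. The first is sparse interpolation of holomorphic functions of many variables [10]. The second is to keep the low-order part of an expansion and sample the rest by Maurey's method [11], as in Makovoz [12] and Siegel and Xu [13]. What we add is an interpolation problem whose integer nodes are products of spike counts. The Fourier expansions and random restrictions in our lower bounds are standard tools [14].

## 3 Method

### 3.1 SPINN conversion setup

Throughout, $\|\cdot\|$ is the norm of $L^2([0,1]^d)$, the continuous version of the root mean square error in [1]. Let $\mathcal A(d,r)$ be the set of functions

$$f(x)=\sum_{j=1}^r\omega_j\prod_{i=1}^d f_{ji}(x_i),\qquad |f_{ji}|\le1,\qquad \sum_j|\omega_j|\le1,\tag{1}$$

with measurable factors. Every SPINN of rank $r$ has this form after rescaling.

We use the signed integrate-and-fire (IF) neuron. At each step it adds its input current to its potential. It emits $+1$ if the result is at least $1/2$, emits $-1$ if the result is below $-1/2$, and emits $0$ otherwise. It then subtracts the emitted value from its potential. Its average output over $T$ steps lies in

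$$\Lambda_T=\{-1,\dots,-1/T,0,1/T,\dots,1\}.$$

This is the only property of the neuron that our lower bounds use.

A *channel* is a product $\prod_i a_i(x_i)$ of measurable functions $a_i:[0,1]\to\Lambda_T$. For $G\ge1$, let $\mathcal S(d,R,T,G)$ be the set of functions

$$F(x)=\sum_{j=1}^R w_j\prod_{i=1}^d a_{ji}(x_i),\qquad a_{ji}:[0,1]\to\Lambda_T,\qquad\sum_j|w_j|\le G.\tag{2}$$

The real weights $w_j$ absorb the spike amplitudes of the output neurons. We call $G$ the *gain* and $R/r$ the *widening factor*. The model assumes that the last layer of each sub-network spikes, with equal amplitudes for positive and negative spikes. It excludes a non-spiking affine layer between the spikes and the product.

The optimal worst-case conversion error is

$$E=\sup_{f\in\mathcal A(d,r)}\ \inf_{F\in\mathcal S(d,R,T,G)}\|f-F\|.$$

The supremum is unchanged if the $f_{ji}$ are required to be tanh networks, since those bounded by one are $L^2$-dense among the admissible factors. By Lemma 1 in the Appendix, the infimum is unchanged if the $a_{ji}$ are required to come from feedforward IF networks.

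### 3.2 Conversion with calibrated initial potentials

An IF neuron with constant current $t\in[-1,1]$ and initial potential $V-1/2$, where $V\in[0,1)$, has average output $\lfloor Tt+V\rfloor/T$. This is a shifted ClipFloor function. The simplest converter feeds the factors $f_{ji}(x_i)$ to such neurons and calibrates only their initial potentials.

**Proposition 1.** *Give the $j$-th product in (1) $n_j\ge1$ channels, each of weight $\omega_j/n_j$. There are initial potentials, independent of $x$, such that*

$$\|f-F\|^2\le\min\Big\{\frac1T,\frac d{4T^2}\Big\}\sum_j\frac{\omega_j^2}{n_j}.$$

*In particular, $E^2\le(2/R)\min\{1/T,\,d/(4T^2)\}$ whenever $R\ge2r$.*

For fixed $d$ this gives the familiar rate $1/T$. For $d$ much larger than $T$ it gives only $T^{-1/2}$.

### 3.3 Results for general conversions

The time steps and the gain enter our bounds through the single quantity

$$s=T(1+\ln G).$$

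**Theorem 1.** *For every integer $k\ge1$ there is $c_k>0$ such that the following holds for all $T\ge1$ and $G\ge1$. If $r\le e^{d/16}$ and $1\le R/r\le c_k(d/s)^k$, then*

$$E\ge c_k\,R^{-1/2}s^{-k/2}.$$

*For $r=1$, the bound holds for the target $\exp(-(x_1+\dots+x_m)/m)$ with a suitable $m\le d$.*

**Theorem 2.** *For every integer $k\ge1$ and every $\eta\in(0,1)$ there is $C$ such that the following holds. Put $N=2dRT$, and suppose that*

$$G\ge C,\qquad 1+\ln G\le TN^{-\eta},\qquad R/r\ge C(1+d/s)^{k-1}(\log_2N)^C.$$

*Then*

$$E\le C\,R^{-1/2}s^{-k/2}.$$

Together, the theorems determine $E$ up to constant factors.

**Corollary 1.** *Fix $A\ge0$, $\rho>0$ and $0\le\kappa<\gamma$ with $\gamma+\kappa<1$. Suppose that $\rho/(1-\gamma-\kappa)$ is not an integer. There is $G_0$ such that, as $d\to\infty$ with*

$$T=d^{\gamma+o(1)},\quad 1+\ln G=d^{\kappa+o(1)},\quad G\ge G_0,\quad R/r=d^{\rho+o(1)},\quad r\le d^A,$$

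*we have*

$$E=\Theta\big(R^{-1/2}s^{-k/2}\big),\qquad k=\Big\lceil\frac{\rho}{1-\gamma-\kappa}\Big\rceil .$$

The proofs are in the Appendix. The lower bound rests on the fact that a channel whose magnitude varies in many more than $s$ coordinates is too small to matter, even after multiplication by $G$. A useful channel therefore reaches only about $s^k$ of the interactions among $k$ coordinates.

For the upper bound, we split the binary digits of the rounding errors into blocks, each with about $s$ nonzero digits on average. Replacing the fractional place values by small integers produces channels. We interpolate from these channels back to the true place values.

## 4 Results

### 4.1 Conversion at fixed rank

Fix $G$, and take $R=r\le e^{d/16}$, so that the number of channels is unchanged as in [1]. Theorem 1 with $k=1$ gives

$$E\ge c\,(rT)^{-1/2}\qquad\text{for }1\le T\le cd,$$

where $c>0$ depends only on $G$. No choice of hidden layers or calibration restores the rate $1/T$ in this range. Proposition 1 further shows that $E=\Theta((RT)^{-1/2})$ for $2\le R/r\le cd/T$. In that range, calibrating the initial potentials of exactly driven output neurons is already optimal.

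**Diffusion-reaction equation.** The obstruction occurs for smooth solutions of differential equations. The rank-one target of Theorem 1 solves $\Delta u=u/m$ on $[0,1]^d$ and takes values in $[e^{-1},1]$. Its absolute and relative errors therefore have the same order.

### 4.2 Adding channels

Table 1 lists the first steps of the staircase.

*Table 1: Optimal error at a fixed, sufficiently large gain, under the assumptions of Corollary 1.*

| Widening factor $R/r$ | Order of $E$ |
|---|---|
| between $1$ and $d/T$ | $R^{-1/2}T^{-1/2}$ |
| between $d/T$ and $(d/T)^2$ | $R^{-1/2}T^{-1}$ |
| between $(d/T)^2$ and $(d/T)^3$ | $R^{-1/2}T^{-3/2}$ |

The transitions are abrupt. For example, let $r=1$ and $d=T^2$. With $\lfloor cT\rfloor$ channels the error is at least of order $T^{-1}$. With $T$ times a fixed power of $\log T$ channels it is $O(T^{-3/2})$.

When $d\le T$ the steps collapse. For every fixed $k$ and $r$, Theorem 2 then gives error $O(T^{-k/2})$ with bounded gain and a widening factor polylogarithmic in $T$. Our lower bound thus places no restriction on the low-dimensional experiments of [1].

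### 4.3 Increasing the gain

The dependence on $G$ in Theorem 1 is necessary. Fix $\delta\in(0,1)$, take $\ln G=T^{1-\delta}$, and let $d$ and $R$ be polynomial in $T$. For large $T$, Theorem 2 with $k=1$ gives error $O(R^{-1/2}T^{-1+\delta/2})$ with only polylogarithmic widening. Theorem 1 shows that this order is optimal when $R/r\le cd/T^{2-\delta}$. Large weights can therefore nearly restore the rate $1/T$, but they must be nearly exponential in $T$.

### 4.4 Multiplying before averaging

Formula (2) averages over time and then multiplies. One can instead multiply the spikes at every step, which needs only coincidence detection and a sign. With any linear decoder over time, the output is then a combination of $M=RT$ products with factors in $\{-1,0,1\}$. In this case no bound on the gain is needed.

**Theorem 3.** *For every integer $k\ge1$ there is $c_k>0$ such that the following holds. If $1\le M\le c_kd^k$, then some $f\in\mathcal A(d,1)$ is at distance at least $c_kM^{-1/2}$ from every real linear combination of $M$ products with factors in $\{-1,0,1\}$.*

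Proposition 1 with $T=1$, $r=1$ and $n_1=M$ attains this order. In this range, no temporal code improves on the worst-case order of independent random spikes.

## 5 Conclusion

We determined the order of the worst-case error of converting a SPINN to spike-count factors, in the polynomial range of Corollary 1. At bounded gain, each further factor $T^{-1/2}$ costs another factor of about $d/T$ in the number of channels. The accuracy of the pipeline in [1] thus has a dependence on dimension that calibration cannot remove.

Several cases remain open. We locate the jumps only up to polylogarithmic factors. Theorem 2 does not cover $\ln G\ge T$, or $T$ smaller than every power of $d$. Its construction may need much wider hidden layers than the source network, and we do not know whether the higher steps can be reached without them.

## Appendix

**Lemma 1.** *Let finitely many right-continuous step functions $[0,1]\to\Lambda_T$ have their jumps among $\tau_1,\dots,\tau_n\in(0,1]$. They are the average outputs over $T$ steps of an IF network with one hidden layer of $n$ neurons.*

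*Proof.* Give hidden neuron $\ell$ the initial potential $1/2$ and the constant current $(x-\tau_\ell)/(2T)$. If $x\ge\tau_\ell$, it emits $+1$ at the first step and then stays in $[-1/2,0]$. Otherwise it stays in $[0,1/2)$ and never fires.

For $a(x)=a(0)+\sum_\ell\delta_\ell\mathbf 1[x\ge\tau_\ell]$, take an output neuron with initial potential $Ta(0)$ and weights $T\delta_\ell$. After its first input, its potential is the integer $Ta(x)$, and it receives nothing more. It emits one spike per step until the potential is zero, which takes at most $T$ steps. ∎

Such step functions are $L^2$-dense among measurable $\Lambda_T$-valued functions. This justifies the claim in Section 3.1.

For $v:\{-1,1\}^d\to\mathbb R$, write $v=\sum_B\hat v(B)\chi_B$, where $\chi_B(y)=\prod_{i\in B}y_i$.

**Lemma 2.** *Let $h\ge1$ and $1\le k\le m\le d$ be integers. Let $A_1,\dots,A_r\subseteq\{m+1,\dots,d\}$ satisfy $|A_j\triangle A_{j'}|>h$ for $j\ne j'$, and put*

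$$\mathcal M=\{A_j\cup S:\ 1\le j\le r,\ S\subseteq\{1,\dots,m\},\ |S|=k\}.$$

*Every product $v(y)=\prod_ia_i(y_i)$ with $a_i:\{-1,1\}\to\Lambda_T$ satisfies at least one of the following:*

*(a) $\hat v$ is nonzero on at most $h^k$ members of $\mathcal M$;*

*(b) $\sum_{B\in\mathcal M}|\hat v(B)|\le2^ke^{-h/(4T)}$.*

*Proof.* Write $a_i=a_i^0+a_i^1y_i$. Then $a_i^0,a_i^1\in\frac1{2T}\mathbb Z$ and $|a_i^0|+|a_i^1|=\max|a_i|\le1$. Also,

$$\hat v(B)=\prod_{i\in B}a_i^1\prod_{i\notin B}a_i^0.$$

Call $i$ *mixed* if $a_i^0a_i^1\ne0$. Both coefficients of a mixed coordinate have size at least $1/(2T)$. Note that members of $\mathcal M$ which agree outside a set of at most $h$ coordinates have the same index $j$.

Suppose that the set $H$ of mixed coordinates has fewer than $h$ elements. All $B$ with $\hat v(B)\ne0$ agree outside $H$. Among those in $\mathcal M$, the index $j$ and the set $S\setminus H$ are therefore fixed. The set $S\cap H$ has a fixed size of at most $k$, which leaves at most $h^k$ choices. This gives (a).

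Otherwise, let $H$ consist of exactly $h$ mixed coordinates, and group the members of $\mathcal M$ by $B\setminus H$. Within a group, $j$ is fixed and $B\cap H$ differs from $A_j\cap H$ in at most $k$ places. Put $e_i=\mathbf 1[i\in A_j]$. Since $\mathbf 1[t\le k]\le2^{k-t}$, the absolute values of the factors from $H$ contribute, summed over the group, at most

$$2^k\prod_{i\in H}\Big(|a_i^{e_i}|+\tfrac12|a_i^{1-e_i}|\Big)\le2^k\Big(1-\frac1{4T}\Big)^h.$$

The factors outside $H$ contribute, summed over all groups, at most $\prod_{i\notin H}(|a_i^0|+|a_i^1|)\le1$. This gives (b). ∎

In the next two lemmas, $|z|$ is the $\ell^1$ norm of a vector. For a multi-index $\alpha$, let $\Delta^\alpha$ be the forward difference with unit steps, and let $\binom p\alpha=\prod_\beta\binom{p_\beta}{\alpha_\beta}$.

**Lemma 3.** *Let $\mathcal B$ be a finite set, $p\in[0,1]^{\mathcal B}$, $0<\sigma\le1$, and $K\ge1$ an integer. Let $Q$ be an entire function from $\mathbb C^{\mathcal B}$ to a Hilbert space with $\|Q(z)\|\le e^{\sigma^2|z|^2/2}$. With $C_K$ depending only on $K$, the following hold.*

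*(a) If $|\alpha|\le K$, then $\|\Delta^\alpha Q(0)\|\le C_K\sigma^{|\alpha|}$.*

*(b) Let $\mathcal F\subseteq\mathcal B$ and $0\le k\le K$. The sum of $|\binom p\alpha|$ over those $|\alpha|\le K$ whose support contains at least $k$ elements of $\mathcal F$ is at most $C_K\big(\sum_{\beta\in\mathcal F}p_\beta\big)^k(1+|p|)^K$.*

*(c) We have*

$$\Big\|Q(p)-\sum_{|\alpha|\le K}\binom p\alpha\Delta^\alpha Q(0)\Big\|\le C_K\,\sigma^{K+1}(1+|p|)^{K+1}e^{(1+\sigma|p|)^2/2}.$$

*Proof.* (a) The difference $\Delta^\alpha Q(0)$ is an average of $\partial^\alpha Q(z)$ over points $0\le z\le\alpha$. Apply Cauchy's estimate at such a point, with radius $1/(K\sigma)$ in each variable of the support of $\alpha$. Every point $z'$ of this polydisc has $\sigma|z'|\le K+1$. Hence $\|\partial^\alpha Q(z)\|\le\alpha!\,(K\sigma)^{|\alpha|}e^{(K+1)^2/2}$.

(b) For integers $t\ge1$ we have $|\binom{p_\beta}t|\le p_\beta$, so $|\binom p\alpha|\le\prod_{\beta\in\operatorname{supp}\alpha}p_\beta$. At most $2^K$ multi-indices with $|\alpha|\le K$ share a support. Now sum over a choice of $k$ elements of $\mathcal F$ and at most $K-k$ further elements of $\mathcal B$.

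(c) Let $Q_K$ be the Taylor polynomial of $Q$ at $0$ of total degree $K$. For $z\ne0$, apply Cauchy's estimate with radius $1/(\sigma|z|)$ to $t\mapsto Q(tz)$ at each $t\in[0,1]$. Taylor's formula gives

$$\|Q(z)-Q_K(z)\|\le(\sigma|z|)^{K+1}e^{(1+\sigma|z|)^2/2}.\tag{3}$$

Newton's formula $Q_K(p)=\sum_{|\alpha|\le K}\binom p\alpha\Delta^\alpha Q_K(0)$ is exact, so we may replace $Q$ by $Q-Q_K$ on the left side of (c). Bound the value at $p$ by (3). Applying (3) at the integer nodes gives $\|\Delta^\alpha(Q-Q_K)(0)\|\le C_K\sigma^{K+1}$. Summing these terms by (b) with $k=0$ completes the proof. ∎

**Lemma 4.** *Fix $k\ge1$ and $\eta\in(0,1)$, and put*

$$K=\lceil2k/\eta\rceil,\qquad N=2dRT,\qquad q=\frac s{4K},\qquad\sigma=\frac{\sqrt q}T.$$

*Assume that $G\ge e^{8K}$ and $1+\ln G\le TN^{-\eta}$. For every product $f=\prod_if_i(x_i)$ with $|f_i|\le1$, there is a finite sum with*

$$\Big\|f-\sum_\alpha\lambda_\alpha g_\alpha\Big\|\le C_1N^{-k},\qquad\sum_\alpha|\lambda_\alpha|\le C_1,$$

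*whose terms split into a head and a tail, such that:*

*(a) each $g_\alpha$ is a combination of at most $2^K$ channels, with total absolute weight at most $2^K(eG)^{1/4}$;*

*(b) the head has at most $C_1(1+d/s)^{k-1}(\log_2N)^{K+k}$ terms;*

*(c) on the tail, $\sum|\lambda_\alpha|\le C_1(T/q)^k$ and $\|g_\alpha\|\le C_1\sigma^k$.*

*The constant $C_1$ depends only on $k$ and $\eta$.*

*Proof.* Implied constants depend only on $k$ and $\eta$, and $\mathbb E$ denotes integration over $x$. The assumptions give

$$q\ge2T,\qquad T\ge\max\{K,N^\eta\},\qquad\sigma\le N^{-\eta/2}.\tag{4}$$

Multiplication by the signs of the $f_i(x_i)$, taken as $+1$ at zero, preserves both norms and channels. We may therefore assume $0\le f_i\le1$. If $\|f\|\le N^{-k}$, the empty sum works. Otherwise,

$$\sum_i\mathbb E(1-f_i)\le\sum_i(1-\mathbb Ef_i^2)\le-\ln\|f\|^2\le2k\ln N.\tag{5}$$

*Step 1: digits and blocks.* Put $a_i=\lceil Tf_i\rceil/T$ and $n=\lceil(k+1)\log_2N\rceil$. Let $b_{i1},\dots,b_{in}$ be the first binary digits of $T(a_i-f_i)\in[0,1)$. They are $\{0,1\}$-valued functions of $x_i$. The truncation

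$$\tilde f_i=a_i-\frac1T\sum_{\ell=1}^n2^{-\ell}b_{i\ell}$$

lies in $[f_i,a_i]$, and $|f-\prod_i\tilde f_i|\le d2^{-n}\le N^{-k}$.

For each level $\ell$, scan $i=1,\dots,d$, and close a block as soon as its *mass* $\sum_{i\in\beta}\mathbb Eb_{i\ell}$ reaches $q/2$. Call these blocks *full*. Their mass lies in $[q/2,q]$, so there are at most $2nd/q$ of them over all levels. Each level has at most one *leftover* block, of mass below $q/2$.

Let $\mathcal B$ be the set of all blocks, labelled by level, and let $\mathcal F$ be the set of full blocks. Write $\beta(i,\ell)$ for the block of level $\ell$ that contains $i$. For a block $\beta$ of level $\ell$, put

$$p_\beta=2^{-\ell},\qquad\nu_\beta=\frac1T\sum_{i\in\beta}\mathbb E[a_ib_{i\ell}]\in[0,q/T].$$

Let $U=\sum_i\mathbb E(a_i-\tilde f_i)=T^{-1}\sum_\beta p_\beta\operatorname{mass}(\beta)$. Then

$$\sum_{\beta\in\mathcal F}p_\beta\le\frac{2TU}q\le U,\qquad|p|\le1+U.\tag{6}$$

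By (5), $U\le2k\ln N$. Together with (4), this gives $\sigma|p|=O(1)$. Since $0\le a_i-\tilde f_i\le1/T$ and $1-a_i\le1-f_i$, we also have

$$p\cdot\nu=U-\sum_i\mathbb E[(1-a_i)(a_i-\tilde f_i)]\ge U-\frac{2k\ln N}T\ge U-\frac{2k}\eta.$$

Consequently,

$$e^{-p\cdot\nu}(2+U)^{2K+1}=O(1).\tag{7}$$

*Step 2: an entire function whose integer values are weighted channels.* For $z\in\mathbb C^{\mathcal B}$, define

$$\zeta_i=\sum_\ell z_{\beta(i,\ell)}b_{i\ell},\qquad P(z)=\prod_i\Big(a_i-\frac{\zeta_i}T\Big),\qquad Q(z)=e^{z\cdot\nu}P(z).$$

Then $P(p)=\prod_i\tilde f_i$. If $z$ has nonnegative integer entries and $|z|\le K\le T$, then $P(z)$ is a channel.

The coordinates $x_i$ are independent, and $\mathbb Ea_i^2\le1$. Therefore

$$\|P(z)\|^2\le\prod_i\Big(1-\frac2T\operatorname{Re}\mathbb E[a_i\zeta_i]+\frac{\mathbb E|\zeta_i|^2}{T^2}\Big)\le\exp\Big(-2\operatorname{Re}(z\cdot\nu)+\frac1{T^2}\sum_i\mathbb E|\zeta_i|^2\Big).$$

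The triangle inequality in $\bigoplus_iL^2([0,1])$ gives

$$\Big(\sum_i\mathbb E|\zeta_i|^2\Big)^{1/2}\le\sum_\beta|z_\beta|\operatorname{mass}(\beta)^{1/2}\le\sqrt q\,|z|.$$

Hence $\|Q(z)\|\le e^{\sigma^2|z|^2/2}$, and Lemma 3 applies.

*Step 3: the expansion.* For $|\alpha|\le K$, put

$$\lambda_\alpha=e^{-p\cdot\nu}\binom p\alpha,\qquad g_\alpha=\Delta^\alpha Q(0)=\sum_{0\le z\le\alpha}(-1)^{|\alpha-z|}\binom\alpha z e^{z\cdot\nu}P(z).$$

Lemma 3(c), (6) and (7) give $\|P(p)-\sum\lambda_\alpha g_\alpha\|=O(\sigma^{K+1})$. This is $O(N^{-k})$ by (4) and the choice of $K$. Lemma 3(b) with $k=0$, together with (7), gives $\sum|\lambda_\alpha|=O(1)$. Part (a) follows from $e^{z\cdot\nu}\le e^{Kq/T}=(eG)^{1/4}$.

Let the head consist of the $\alpha$ whose support contains fewer than $k$ full blocks. There are at most $2^K(1+2nd/q)^{k-1}(1+n)^K$ of them, which gives (b).

Every remaining $\alpha$ has $|\alpha|\ge k$, so $\|g_\alpha\|=O(\sigma^k)$ by Lemma 3(a). By Lemma 3(b), (6) and (7), the sum of $|\lambda_\alpha|$ over these terms is at most

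$$C_Ke^{-p\cdot\nu}(2TU/q)^k(2+U)^K=O\big((T/q)^k\big).$$

This gives (c). ∎

We now turn to the results of the main text.

*Proof of Proposition 1.* Choose all the shifts $V$ independently and uniformly in $[0,1)$. Fix $x$ and one product, with factor values $t_i\in[-1,1]$. The variable $\lfloor Tt_i+V_i\rfloor/T$ lies in $\Lambda_T$ and has mean $t_i$. If $\phi_i$ is the fractional part of $Tt_i$, its variance is

$$v_i=\frac{\phi_i(1-\phi_i)}{T^2}\le\min\Big\{\frac{1-|t_i|}T,\frac1{4T^2}\Big\}.$$

The channel has mean $\prod_it_i$. Since $t_i^2+v_i\le1$, telescoping bounds its variance by

$$\prod_i(t_i^2+v_i)-\prod_it_i^2\le\sum_iv_i\prod_{l<i}|t_l|.$$

This is at most $d/(4T^2)$. It is also at most $1/T$, because $\sum_i(1-|t_i|)\prod_{l<i}|t_l|\le1$. Add the variances of the independent channels and integrate over $x$. Some choice of shifts is at least as good as the average, which proves the first claim.

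For the second, discard the terms with $\omega_j=0$ and take $n_j=\lceil|\omega_j|R/2\rceil$. Then $\sum n_j\le R/2+r\le R$ and $\sum\omega_j^2/n_j\le2/R$. The gain is at most $1$. ∎

*Proof of Theorem 1.* Put

$$h=\big\lceil4s\ln\big(4e(8k)^k\big)\big\rceil,\qquad m=\big\lceil2kh(R/r)^{1/k}\big\rceil.$$

Then $2kh\le m\le C_ks(R/r)^{1/k}$ for a constant $C_k$. If $c_k$ is small enough, the hypothesis gives $m\le d/4$, and hence $h\le d/8$.

Let $n=d-m\ge d/2$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains at most a fraction $e^{-n/8}\le e^{-d/16}$ of the subsets of $\{m+1,\dots,d\}$. We can therefore greedily choose such subsets $A_1=\emptyset,A_2,\dots,A_r$ at pairwise distance greater than $n/4\ge h$.

Write $x_i=u_i+(1-y_i)/4$, where the $u_i\in[0,1/2)$ and $y_i\in\{-1,1\}$ are independent and uniform. Take the target

$$f(x)=\frac1r\sum_{j=1}^r\chi_{A_j}(y)\exp\Big(-\frac1m\sum_{i=1}^mx_i\Big)\in\mathcal A(d,r).$$

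Let $F\in\mathcal S(d,R,T,G)$. Fix $u$, and regard $f$ and $F$ as functions of $y$. We have

$$e^{-x_i/m}=e^{-(u_i+1/4)/m}\Big(\cosh\frac1{4m}+y_i\sinh\frac1{4m}\Big).$$

Thus $\hat f(B)\ge\tau:=e^{-1}r^{-1}(4m)^{-k}$ on the family $\mathcal M$ of Lemma 2. Since $|\mathcal M|=r\binom mk\ge r(m/k)^k$,

$$|\mathcal M|\ge2Rh^k,\qquad|\mathcal M|\tau\ge e^{-1}(4k)^{-k}.$$

The channels of $F$ that satisfy Lemma 2(a) have nonzero coefficients on at most $Rh^k\le|\mathcal M|/2$ members of $\mathcal M$ in total. The other channels satisfy Lemma 2(b). By the choice of $h$, their weighted coefficients on $\mathcal M$ have total absolute value at most

$$G\,2^ke^{-h/(4T)}\le\frac1{4e(4k)^k}\le\frac{|\mathcal M|\tau}4.$$

Summing over the members missed by the first group of channels, we obtain

$$\sum_{B\in\mathcal M}|\hat f(B)-\hat F(B)|\ge\frac{|\mathcal M|\tau}4\ge\frac1{4e(4k)^k}.$$

Parseval's identity, the Cauchy–Schwarz inequality and $|\mathcal M|\le rm^k\le C_k^kRs^k$ now give

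$$\mathbb E_y(f-F)^2\ge\frac1{16e^2(4k)^{2k}C_k^k\,Rs^k}.$$

This holds for every $u$. Integrating over $u$ proves the theorem. ∎

*Proof of Theorem 2.* Take $C\ge e^{8K}$, so that Lemma 4 applies. Apply it to each product in (1), multiply by $\omega_j$, and add. Since $\sum|\omega_j|\le1$, the resulting expansion has error at most $C_1N^{-k}$, and its coefficients have total size at most $C_1$.

Keep all the head terms. By Lemma 4(a) and (b), they use at most $R/2$ channels if $C$ is large enough.

Write the combined tail as $\sum_t\mu_tg_t$, where $\mu:=\sum_t|\mu_t|\le C_1(T/q)^k$. If $\mu=0$, there is nothing to add. Otherwise put $J=\lfloor R/2^{K+1}\rfloor$, which is at least $R/2^{K+2}$ for large $C$. Draw $J$ independent indices with probabilities $|\mu_t|/\mu$, and average the functions $\mu\operatorname{sign}(\mu_t)g_t$.

This average uses at most $R/2$ channels, and its mean is the tail. Its mean square error is at most

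$$\frac{\mu^2C_1^2\sigma^{2k}}J\le\frac{C_1^4}J\Big(\frac{T\sigma}q\Big)^{2k}=\frac{C_1^4}{Jq^k}=O(R^{-1}s^{-k}).$$

Fix a draw that achieves this bound. The assumptions give $s\le T^2$, so $N^{-k}\le R^{-1/2}s^{-k/2}$. The total error therefore has the required order.

Sampling does not increase the total size of the coefficients. By Lemma 4(a), the gain is at most $C_12^K(eG)^{1/4}$. This is at most $G$ when $G\ge C$ and $C$ is large enough. ∎

*Proof of Corollary 1.* We have $d/s=d^{1-\gamma-\kappa+o(1)}$ and

$$(k-1)(1-\gamma-\kappa)<\rho<k(1-\gamma-\kappa).$$

Also, $N\le d^{1+A+\rho+\gamma+o(1)}$. Take $\eta=(\gamma-\kappa)/(3+A+\rho)$, and let $G_0$ be the constant of Theorem 2. For large $d$, the hypotheses of both theorems hold. ∎

*Proof of Theorem 3.* Put $m=\lceil k(2M)^{1/k}\rceil$, so that $\binom mk\ge2M$. If $c_k$ is small enough, then $3m\le d$. Let $f=\exp(-(x_1+\dots+x_{3m})/(3m))$, and let $F$ be any combination of $M$ ternary products.

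Use the variables $u$ and $y$ from the proof of Theorem 1, and fix $u$ and all $y_i$ with $i>3m$. Split the first $3m$ coordinates into triples. Independently in each triple, leave one uniformly chosen $y_i$ free and give the other two uniform signs. Consider the Fourier expansion in the $m$ free variables.

For $T=1$, a mixed factor has two nonzero Fourier coefficients and vanishes at one of its two arguments. Every other factor has at most one nonzero coefficient. Suppose that a triple contains $t$ mixed factors of a given product. The expected factor that it contributes to the number of nonzero coefficients is at most

$$\frac t3\cdot2\cdot2^{-(t-1)}+\Big(1-\frac t3\Big)2^{-t}=(1+t)2^{-t}\le1.$$

By independence of the triples, each product has at most one nonzero coefficient in expectation. The restricted $F$ thus has at most $M$ in expectation, whatever its weights.

Each of the $\binom mk$ coefficients of degree $k$ of the restricted $f$ is at least $e^{-1}(12m)^{-k}$. In expectation, $F$ misses at least half of them. Applying Parseval's identity and averaging over all the fixed variables gives

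$$\|f-F\|^2\ge\tfrac12\binom mk e^{-2}(12m)^{-2k}\ge\frac{1}{2e^2(144k)^k\,m^k}.$$

Since $m^k\le2(2k)^kM$, the theorem follows. ∎
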